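# Nearly-Deterministic Policies under Many Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A Markov decision process with $m$ constraints has an optimal feedback policy that randomizes in at most $m$ states. We show that far fewer are needed once the constraints may be missed by $\eta$. For a finite absorbing process, constrained by expectations of $[0,1]$-valued functions of its terminal outcome, $O(\eta^{-2}\log m)$ randomized states suffice, with no increase in expected cost. The bound depends on neither the number of states nor the horizon. It follows from a general theorem that bounds the error of derandomization by the combinatorial discrepancy of the constraints. If no change of decision at a single state moves the law of the outcome by more than $\omega$, a deterministic policy meets all constraints within $O(\omega\sqrt m)$, and within $O(\omega\log m)$ when they concern the tail of one cost. Both rates are sharp for $m\le1/\omega$, and the bound on randomized states is sharp for small $\eta$ and $m\ge\eta^{-3}$. For optimal stopping of a random walk with constraints on the total cost, the policies can also be chosen piecewise-monotonic in time.

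**Keywords** Constrained Markov Decision Processes · Chance Constraints · Optimal Stopping · Discrepancy

**Mathematics Subject Classification** 90C40 · 60G40 · 11K38

## 1 Introduction

An unconstrained Markov decision process can be controlled optimally without tossing coins. Constraints on probabilities change this, which is unwelcome wherever a policy has to be inspected, certified or reproduced. Palmer and Vladimirsky [1] studied optimal stopping of a random walk with one bound on the probability that the cost exceeds a threshold. They found an optimal feedback policy that is piecewise-monotonic in time and *nearly-deterministic*, that is, randomized at a single point. They left open how these notions extend to multiple constraints.

The classical answer allows one randomization per constraint. This says little when the constraints are numerous, for example when the whole distribution of the cost is constrained. Our goal is to determine how much randomization is really needed. We consider finite absorbing processes with controlled transitions, and constraints that are determined by the terminal outcome. Any policy can be replaced, at no extra expected cost, by each of the following:

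- a feedback policy with at most $K$ randomized states that changes each of $m$ given probabilities by $O\big(\sqrt{\log(2+m/K)/K}\big)$;
- a deterministic feedback policy that changes them by $O(\omega\sqrt m)$, where $\omega$ is the largest influence of a single state on the law of the outcome;
- a deterministic feedback policy that changes the entire distribution function of a real statistic of the outcome by $O(\omega\log(2/\omega))$.

The constants are absolute. All three statements are cases of Theorem 4.1, which applies to any bounded family of constraints.

The problem is formulated in §2, and the structure of randomized policies is analyzed in §3. The rounding algorithms and main theorems are in §4. Matching lower bounds are given in §5, and open questions in §6.

**Relation to prior work.** The bound of $m$ randomizations is due to Ross [2]; see also [3]. Removing them one at a time gives a deterministic policy with error $m\omega$. Another approach, going back to White [4], draws a deterministic policy at random at the start. By sampling as in [5], a mixture of $O(\eta^{-2}\log m)$ policies achieves accuracy $\eta$. But, as stressed in [1], a mixture is not a feedback policy, and the equivalent feedback policy may randomize wherever two components differ. Sampling therefore gives no bound on the number of randomized states.

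In atomless models, finitely many constraints require no randomization at all [6,7]. Our deterministic bounds are quantitative counterparts of these results. In finite models the best deterministic policy is NP-hard to find [8], although it can be approximated under locality assumptions [9]. We compare instead with the best randomized policy.

For processes that last one step, our bounds reduce to known results of discrepancy theory [10], from which we also take our tools. Lemma 3.4 combines arguments of [11] and [12]. Lemma 3.5 is a form of the partial coloring theorem in [13], proved with the random objective of [14]. Sparsification by repeated partial coloring is from [15], and linear side conditions were imposed on it in [16]. Algorithm 4.2 adapts the grouping idea of [17], and Lemma 3.6 uses a path swap of the kind introduced in [18]. To our knowledge, the transfer to controlled processes is new. It rests on two facts. Flow conservation at the randomized states uses at most half of the available variables. The effect of these variables on the outcome also has two representations, with weights that do not grow with the horizon (Lemma 3.3).

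## 2 Problem Formulation

Let $X$ be a finite set of states and $O$ a disjoint finite set of *outcomes*. The process starts from a distribution $\Phi_0$ on $X$, and each state has finitely many actions. Action $a$ at $x$ costs $c(x,a)\in\mathbb R$ and leads to a point of $X\cup O$ with law $P(\cdot\mid x,a)$. The process ends on entering $O$. A *policy* is a randomized feedback rule $A(a\mid x)$. We assume throughout that the process is *absorbing*: under every policy and from every state, it ends with probability one.

Write $J(A)$ for the expected total cost and $\mu_A$ for the law of the outcome. For a signed measure $\sigma$ on $O$, let $\sigma(f)=\sum_o f(o)\sigma(o)$. Let $\mathcal F$ be a uniformly bounded family of $m\le\infty$ real functions on $O$. The probabilistically constrained control problem is:

**PCC** *Minimize $J(A)$ subject to $\mu_A(f)\le\epsilon_f$ for all $f\in\mathcal F$.*

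Finite-horizon problems have this form once time is included in the state. Discounted problems with factor $\beta$ have it too: end the process with probability $1-\beta$ at each step, and let the outcome be the last state-action pair. Then $\mu_A(f)$ is the discounted sum of $f$, normalized by $1-\beta$.

**Definition 2.1** The number of *randomizations* of $A$ is
$$r(A)=\sum_{x\in X}\big(|\operatorname{supp}A(\cdot\mid x)|-1\big).$$
We write $A'\preceq A$ if, at every state, $A'$ uses only actions that $A$ uses. The *influence* of $A$ is
$$\omega(A)=\sup\Big\{\tfrac12\|\mu_{A'}-\mu_{A''}\|_1:\ A',A''\preceq A\text{ differ in at most one state}\Big\}.$$

Thus $A$ randomizes in at most $r(A)$ states, and $\omega(A)\le1$. Both quantities can only decrease on passing to $A'\preceq A$. We call $\bar\omega\in(0,1]$ a *visiting bound* for $A$ if every $A'\preceq A$ visits each randomized state of $A$ with probability at most $\bar\omega$. Two policies that differ only at $x$ can be coupled until they reach $x$, so $\omega(A)\le\bar\omega$.

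Errors are measured by $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sigma(f)|$. The *discrepancy* of $\mathcal F$ is
$$d(n)=\max_{l\le n}\ \max_{o_1,\dots,o_l\in O}\ \min_{\chi\in\{\pm1\}^l}\Big\|\sum_{i=1}^l\chi_i\delta_{o_i}\Big\|_{\mathcal F}.\tag{1}$$
It is nondecreasing and subadditive, and it does not involve the dynamics.

**The stopping problem.** In the model of [1], a walk $\Xi_t$ moves on a finite undirected graph with target vertices $V_0$ and other vertices $V_1$. It starts in $V_1$, and every vertex is connected by a path to $V_0$. From $x\in V_1$ it moves to a uniformly chosen neighbor with probability $p(x)>0$, and otherwise stays. It may be stopped at any time $\tau$ and must be stopped on reaching $V_0$. The cost is $\Upsilon=k\tau+\psi(\Xi_\tau)$, where $k>0$, $\psi>0$ on $V_1$, and $\psi=0$ on $V_0$. Fix thresholds $0\le\pi_1<\dots<\pi_m$.

**PCOS$_m$** *Minimize $E[\Upsilon]$ subject to $\Pr(\Upsilon>\pi_i)\le\epsilon_i$ for $i=1,\dots,m$.*

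After time $T=\lfloor\pi_m/k\rfloor$ every threshold is exceeded. As in [1], we lose nothing by requiring all policies to follow, after time $T$, a fixed stationary deterministic policy $\bar A$ that is optimal without constraints. This gives an instance of PCC with states $V_1\times\{0,\dots,T\}$. Its outcome is the position and time $(x,t)$ at $t=\min\{\tau,T+1\}$, and the expected later cost is charged to the last transition. The event $\Upsilon>\pi_i$ is the event that the outcome satisfies $kt+\psi(x)>\pi_i$.

## 3 Structure of Randomized Policies

### 3.1 Linear Programming Reduction

Fix a policy $A$. Let $B$ be the set of its randomized states, and put
$$\mathcal I=\{(x,a):x\in B,\ A(a\mid x)>0\},\qquad n=n(A)=|\mathcal I|.$$
Every state in $B$ uses at least two actions. Hence, if $B\neq\emptyset$,
$$n/2\le r(A)=n-|B|<n.\tag{2}$$

We watch the process only on $B\cup O$. For $j\in\mathcal I$, let $q_j$ be the law of the next point of $B\cup O$ reached after using $j$, and let $c_j$ be the expected cost of getting there. Define $q_0$ and $c_0$ similarly for the first such point, starting from $\Phi_0$ at time zero. These quantities are the same for all $A'\preceq A$.

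Let $y'_j$ be the expected number of uses of $j$ under $A'\preceq A$. We call $y'$ the *occupancy* of $A'$. Counting arrivals gives
$$\sum_a y'_{(x,a)}=q_0(x)+\sum_{j\in\mathcal I}y'_jq_j(x),\qquad x\in B,\tag{3}$$
$$\mu_{A'}=q_0|_O+\sum_{j\in\mathcal I}y'_j\,q_j|_O,\qquad J(A')=c_0+\sum_{j\in\mathcal I}y'_jc_j.\tag{4}$$
The same identities hold for history-dependent rules that use only the actions of $A$.

**Lemma 3.1** *The nonnegative solutions of (3) are exactly the occupancies of the policies $A'\preceq A$. They form a compact set.*

*Proof* Given a solution $y'\ge0$, let $\Phi(x)=\sum_ay'_{(x,a)}$ and $A'(a\mid x)=y'_{(x,a)}/\Phi(x)$. Where $\Phi(x)=0$, choose a single action used by $A$. Then (3) reads $\Phi=q_0|_B+\Phi P'$, where $P'$ is the transition matrix on $B$ of the watched process under $A'$. By absorption, $P'$ has spectral radius less than one. The equation therefore has a unique solution, which is the vector of expected visits under $A'$. This solution is continuous in $A'$, which gives compactness. □

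We call $A$ *reduced* if it visits each of its randomized states with positive probability. Any policy can be made reduced, without changing $\mu_A$ or $J(A)$, by keeping one action at each unvisited state. Let $A$ be reduced, so that its occupancy $y$ is positive on $\mathcal I$, and define
$$L=\Big\{\xi\in\mathbb R^{\mathcal I}:\ \sum_a\xi_{(x,a)}y_{(x,a)}=\sum_j\xi_jy_jq_j(x)\ \text{ for all }x\in B\Big\}.$$
By (2),
$$\dim L\ge r(A)\ge n/2.\tag{5}$$
If $\xi\in L$ and all $\xi_j\ge-1$, Lemma 3.1 gives a reduced policy $A^\xi\preceq A$ with occupancy $(1+\xi_j)y_j$. A pair with $\xi_j=-1$ is either unused by $A^\xi$ or belongs to a state that is now deterministic. Thus
$$n(A^\xi)\le n-|\{j:\xi_j=-1\}|.\tag{6}$$
The classical bound [2] follows at once.

**Lemma 3.2** *Given a policy $A$ and $l\ge0$ functions on $O$, there is a reduced $A'\preceq A$ with $r(A')\le l$ and $J(A')\le J(A)$ that preserves the expectations of these functions.*

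*Proof* Let $A$ be reduced with $r(A)>l$. By (4) and (5), some nonzero $\xi\in L$ preserves the $l$ expectations. Choose its sign so that it does not increase $J$. Since the occupancies are bounded, $\xi$ has a negative coordinate. Scale it so that its smallest coordinate is $-1$, and pass to $A^\xi$. By (6), this can be repeated only finitely often. □

### 3.2 The Effect of a Perturbation

The expected number of visits to $B$ can be arbitrarily large. The next lemma shows that this does not affect the sensitivity of the outcome to $\xi$.

**Lemma 3.3** *Let $A$ be reduced. There are nonnegative measures $\sigma_j$ and signed measures $\sigma_j'$ on $O$, for $j\in\mathcal I$, such that*
$$\sum_j\sigma_j\le\mu_A,\qquad \max_j\|\sigma_j'\|_1\le2\omega(A),$$
*and, for every $\xi\in L$ with all $\xi_j\ge-1$,*
$$\mu_{A^\xi}-\mu_A=\sum_j\xi_j\sigma_j=\sum_j\xi_j\sigma_j'.\tag{7}$$

*Proof* Put $\sigma_j=y_jq_j|_O$. This is the part of $\mu_A$ carried by trajectories whose *last* randomized decision is $j$. Both claims about $\sigma_j$ follow from (4).

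Let $\nu_x$ be the law of the outcome under $A$ when starting at $x$. For $j=(x,a)$, put
$$\nu_j=q_j|_O+\sum_{x'\in B}q_j(x')\nu_{x'},\qquad \sigma_j'=y_j(\nu_j-\nu_x).$$
For $\xi\in L$,
$$\sum_j\xi_j(\sigma_j'-\sigma_j)=\sum_{x\in B}\nu_x\Big(\sum_j\xi_jy_jq_j(x)-\sum_a\xi_{(x,a)}y_{(x,a)}\Big)=0,$$
which proves (7). Since $\nu_x=\sum_aA(a\mid x)\nu_{(x,a)}$, we also have
$$\sum_a\sigma'_{(x,a)}=0\qquad\text{for each }x\in B.\tag{8}$$

Fix $j=(x,a)$. Let $A'$ always use $a$ at $x$ and agree with $A$ elsewhere. Write its occupancy as $y_i'=(1+\xi_i)y_i$, so that $\xi\in L$. At any state other than $x$, the value of $\xi$ does not depend on the action. So (7) and (8) give
$$\mu_{A'}-\mu_A=\sum_b(1+\xi_{(x,b)})\sigma'_{(x,b)}=\frac{y_j'}{y_j}\,\sigma_j'.$$
The left side has norm at most $2\omega(A)$, so it remains to show that $y_j\le y_j'$. Let $h$ be the probability of reaching $x$, and let $e_b$ be the probability of never returning to $x$ after using action $b$ there. Neither depends on the rule at $x$, and $e_b>0$ by absorption. Therefore
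$$y_j=\frac{h\,A(a\mid x)}{\sum_bA(b\mid x)e_b}\le\frac h{e_a}=y_j'.\qquad□$$

### 3.3 Partial Colorings

We seek $\xi\in L$ with many coordinates equal to $-1$ and with a small sum in (7). We use the Prékopa, Brunn–Minkowski, Urysohn and Gaussian concentration inequalities; see [19]. We also use a theorem of Ball [20]: if $g$ is even and log-concave on a Euclidean space and $0<\int g<\infty$, then $v\mapsto\big(\int_{\mathbb R}g(tv)\,dt\big)^{-1}$ is a norm.

**Lemma 3.4** *If $\rho_1,\dots,\rho_n$ are signed measures on $O$ with $\|\rho_j\|_1\le w$, then*
$$Q=\Big\{\xi\in[-1,1]^n:\ \Big\|\sum_j\xi_j\rho_j\Big\|_{\mathcal F}\le w\,d(n)\Big\}\tag{9}$$
*has volume at least one.*

*Proof* If $w\,d(n)=0$, then $Q$ is the whole cube. Otherwise rescale so that $w=1$.

Suppose first that $\rho_j=\delta_{o_j}$ for all $j$. Let $u\in[0,1]^n$ have coordinates in $2^{-s}\mathbb Z$. By (1), we can move the odd multiples of $2^{-s}$ up or down by $2^{-s}$ so that $\sum_ju_j\rho_j$ changes by at most $2^{-s}d(n)$. Repeating with $s-1,\dots,1$ gives $z\in\{0,1\}^n$ with $u-z\in Q$. Since $Q$ is closed, such a $z$ exists for every $u\in[0,1]^n$. The integer translates of $Q$ thus cover $\mathbb R^n$, and $\operatorname{vol}Q\ge1$. Changing the sign of a $\rho_j$ only reflects $Q$.

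The measures $\pm\delta_o$ are the extreme points of the unit $\ell_1$ ball. It therefore suffices to show that $1/\operatorname{vol}Q$ is convex in each $\rho_j$ on that ball. Fix $\rho_2,\dots,\rho_n$. For $|t|\le1$ and $\|\rho\|_1\le1$, let
$$g(t,\rho)=\operatorname{vol}_{n-1}\Big\{\xi\in[-1,1]^{n-1}:\Big\|\rho+\sum_{j\ge2}\xi_j\rho_j\Big\|_{\mathcal F}\le d(n)\Big\},$$
and let $g=0$ elsewhere. This function is even, bounded, compactly supported and positive near the origin. It is log-concave by Prékopa's theorem. Since $\operatorname{vol}Q=\int g(t,t\rho_1)\,dt$, Ball's theorem shows that $1/\operatorname{vol}Q$ is a norm evaluated at $(1,\rho_1)$. □

**Lemma 3.5** *There are absolute constants $b,\gamma\in(0,1)$ and $n_0\ge8$ with the following property. Let $n\ge n_0$, let $Q\subset[-1,1]^n$ be a symmetric convex body of volume at least one, and let $L'$ be a subspace of dimension at least $n/4$. Then some $\xi\in L'\cap[-1,1]^n$ satisfies $b\xi\in Q$ and has at least $\gamma n$ coordinates equal to $-1$.*

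*Proof* Let $M$ be any subspace of dimension $s\ge n/8$. The projection of $Q$ on $M^\perp$ lies in a ball of radius $\sqrt n$, whose volume is at most $(2\pi e)^{n/2}$. By symmetry and Brunn–Minkowski, $Q\cap M$ is the largest section of $Q$ parallel to $M$. Hence
$$\operatorname{vol}_s(Q\cap M)\ge(2\pi e)^{-n/2}\ge(2\pi e)^{-4s}.$$
The unit ball of $M$ has volume at most $(2\pi e/s)^{s/2}$. So a ball with the volume of $Q\cap M$ has radius at least $(2\pi e)^{-9/2}\sqrt s$.

Let $G$ be a standard Gaussian vector in $\mathbb R^n$, and put $h_M(G)=\max_{z\in Q\cap M}\langle G,z\rangle$. Urysohn's inequality gives
$$E[h_M(G)]\ge(2\pi e)^{-9/2}\sqrt s\cdot\sqrt{2s/\pi}\ge4bn$$
for an absolute $b\in(0,1)$. Since $h_M$ is $\sqrt n$-Lipschitz,
$$\Pr\big(h_M(G)\le2bn\big)\le e^{-2b^2n}.$$

Choose $\gamma\le1/16$ so small that there are at most $e^{b^2n}$ sets $H\subset\{1,\dots,n\}$ with $|H|\le2\gamma n$. For each of them, $M_H=\{z\in L':z|_H=0\}$ has dimension at least $n/8$. Also $\Pr(\|G\|_1>2n)<0.4$ by Markov's inequality. For $n_0$ large enough, with probability at least $1/2$,
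$$\|G\|_1\le2n\quad\text{and}\quad h_{M_H}(G)>2bn\ \text{ whenever }|H|\le2\gamma n.\tag{10}$$

Fix such a $G$. Let $z$ maximize $\langle G,z\rangle$ over $L'\cap Q\cap[-b,b]^n$, and let $H=\{j:|z_j|=b\}$. By convexity, $z$ remains a maximizer when the inactive bounds, those with $j\notin H$, are dropped. The enlarged set contains $Q\cap M_H$, so
$$h_{M_H}(G)\le\langle G,z\rangle\le b\|G\|_1\le2bn.$$
By (10), $|H|>2\gamma n$. One of the vectors $\pm z/b$ is the required $\xi$. □

### 3.4 Monotonicity in the Stopping Problem

For $x\in V_1$, split $\{0,\dots,T\}$ into the at most $m+1$ intervals on which the set $\{i:kt+\psi(x)>\pi_i\}$ is constant.

**Definition 3.1** A stopping policy is *piecewise-monotonic* if, for each $x$, each of these intervals contains a switching time. Within the interval, the policy continues at $x$ before that time and stops at $x$ after it. It may randomize at the switching time itself.

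For $m=1$ this is the notion in [1]. If $A$ is piecewise-monotonic, so is every $A'\preceq A$.

**Lemma 3.6** *Every policy for PCOS$_m$ can be replaced by a piecewise-monotonic one with the same expected cost and no larger value of any $\Pr(\Upsilon>\pi_i)$.*

*Proof* Apply Lemma 3.1 to a policy that randomizes everywhere. The occupancies with the given expected cost and no larger tail probabilities form a compact set. The quantity $E[\tau^2]$ is finite and affine on this set. Let $A$ minimize it, and write $A(x,t)$ for its stopping probability.

Suppose that $s<t$ lie in the same interval for $x$, that positive mass stops at $(x,s)$, and that positive mass continues from $(x,t)$. Select a small mass $\theta$ from each of these two disjoint groups of trajectories. Let the second selection stop at $(x,t)$. Let the first continue, using the rule $A(\cdot,u+t-s)$ at each later time $u$. This history-dependent rule still follows $\bar A$ after $T$. By Lemma 3.1, it has the occupancy of a policy.

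Let $S\ge1$ be the remaining duration and $Y$ the final position after continuing from $(x,t)$. The swap replaces the costs
$$ks+\psi(x),\quad k(t+S)+\psi(Y)\qquad\text{by}\qquad kt+\psi(x),\quad k(s+S)+\psi(Y).$$
Their sum is unchanged. The first cost exceeds the same thresholds as before, and the second decreases. But $E[\tau^2]$ falls by $2\theta(t-s)E[S]>0$, a contradiction.

In each interval, take as the switching time the first time at which positive mass stops at $x$, or the last time in the interval if there is none. No mass stops earlier and none continues later. Redefining $A$ at unvisited points makes it piecewise-monotonic. □

## 4 Rounding Algorithms

Algorithm 4.1 removes a fixed fraction of the randomized pairs in each pass, while preserving the expected cost exactly. Here $\omega$ is the influence of the input policy. All other quantities are recomputed for the current policy.

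> **Algorithm 4.1: Reduce to $K$ randomizations**
>
> 1. Make $A$ reduced. If $m<\infty$, apply Lemma 3.2 to $\mathcal F$.
> 2. While $r(A)>K$ and $n=n(A)\ge n_0$:
>    - Let $w=\min\{8/n,\,2\omega\}$ and $L'=\{\xi\in L:\sum_j\xi_jy_jc_j=0\}$.
>    - If $w=2\omega$, put $\rho_j=\sigma_j'$ for all $j$.
>    - Otherwise put $\rho_j=\sigma_j$ when $\|\sigma_j\|_1\le8/n$. For each remaining $j$, put $\rho_j=0$ and add the equation $\xi_j=0$ to $L'$.
>    - Apply Lemma 3.5 to $L'$ and the body $Q$ in (9). Replace $A$ by $A^\xi$.
> 3. If $r(A)>K$, apply Lemma 3.2 with $l=0$. Return $A$.

The *tail events* of a statistic $\upsilon:O\to\mathbb R$ are the sets $\{\upsilon>\pi\}$. For these there is a simpler procedure with a small constant. Order the outcomes by $\upsilon$, breaking ties arbitrarily. A *step function* equals $0$ below some outcome, equals $1$ above it, and takes any value in $[0,1]$ at it.

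> **Algorithm 4.2: Derandomize under tail constraints**
>
> 1. Make $A$ reduced. If $m<\infty$, apply Lemma 3.2 to $\mathcal F$.
> 2. While $r(A)>0$:
>    - Let $l=\lfloor r(A)/2\rfloor$ and $\sigma=\sum_j\sigma_j$.
>    - Choose step functions $f_1,\dots,f_l$ with $\sigma(f_i)=i\,\sigma(O)/(l+1)$.
>    - Apply Lemma 3.2 to $f_1,\dots,f_l$.
> 3. Return $A$.

### 4.1 Algorithm Analysis

Each loop makes $O(\log(2+r(A)))$ passes. If $\mathcal F$ is a finite list, the proof of Lemma 3.5 finds $\xi$ by solving at most two linear programs on average. Known upper bounds may be used in place of $\omega$ and $d$. These counts refer to exact real arithmetic; we do not analyze bit complexity.

**Theorem 4.1** *There is an absolute constant $C$ such that the following holds for every finite absorbing process, policy $A$, bounded family $\mathcal F$ of $m\le\infty$ functions of the outcome, and integer $K\ge0$. Algorithm 4.1 returns $A^\sharp\preceq A$ with*
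$$r(A^\sharp)\le K,\qquad J(A^\sharp)\le J(A),$$
$$\|\mu_{A^\sharp}-\mu_A\|_{\mathcal F}\le C\sum_{l\in\Lambda}\min\Big\{\omega(A),\frac1l\Big\}\,d(l),\tag{11}$$
*where $\Lambda$ consists of the numbers $2^i(K+1)$, $i\ge0$, that do not exceed $\min\{r(A),m\}$.*

*Proof* Every step replaces the current policy by one below it in the order $\preceq$ and does not increase $J$. In particular, the influence never exceeds $\omega$. Step 1 causes no error and leaves at most $\min\{r(A),m\}$ randomizations.

Consider one pass of Step 2. Since $\sum_j\|\sigma_j\|_1\le1$, fewer than $n/8$ indices have $\|\sigma_j\|_1>8/n$. By (5),
$$\dim L'\ge n/2-1-n/8\ge n/4.$$
In both cases $\|\rho_j\|_1\le w$, so Lemmas 3.4 and 3.5 apply. By (7), the law of the outcome changes by $\sum_j\xi_j\rho_j$. The pass therefore causes error at most $w\,d(n)/b$. By (6), it reduces $n$ to at most $(1-\gamma)n$.

At the start of a pass, the number of randomizations lies in $[l,2l)$ for exactly one $l\in\Lambda$. Then $l<n<4l$ by (2), so at most $1+\gamma^{-1}\log4$ passes belong to each $l$. In these passes,
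$$w\le8\min\{\omega,1/l\},\qquad d(n)\le d(4l)\le4d(l).$$
Summing bounds the total error of Step 2 as in (11).

If Step 3 changes the policy, then $K+1\in\Lambda$ and $K+1<n<n_0$. It alters at most $n_0/2$ states. Making these changes one at a time, each moves the law by at most $2\omega$ in $\ell_1$. Since $d(1)=\sup_{f,o}|f(o)|$ and $\omega\le1$, the error is at most
$$n_0\,\omega\,d(1)\le n_0^2\min\Big\{\omega,\frac1{K+1}\Big\}\,d(K+1).$$
This is a constant multiple of the first term of (11). □

Known discrepancy bounds now become statements about policies.

**Corollary 4.1** *In Theorem 4.1, with $\omega=\omega(A)>0$, the error is at most a constant times the entry below. The constant is absolute in the first two rows and depends only on $D$ in the others.*

| Family $\mathcal F$ | $K\ge1$ randomizations | Deterministic ($K=0$) |
|---|---|---|
| $m$ functions with values in $[0,1]$ | $\sqrt{\log(2+m/K)/K}$ | $\omega\sqrt m$ |
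| $m\le\infty$ tail events of one statistic | $1/K$ | $\omega\log(2\min\{m,1/\omega\})$ |
| Events that $D$ fixed statistics lie in a box | $K^{-1}\log^{D-1/2}(2K)$ | $\omega\log^{D+1/2}(2/\omega)$ |
| Events of VC dimension $D\ge2$ | $K^{-1/2-1/(2D)}$ | $\omega^{1/2+1/(2D)}$ |

*Proof* In the first row, $d(l)=O\big(\sqrt{l\log(em/l)}\big)$ for $l\le m$ by Spencer's theorem [21]. In the second, alternating signs along the order of the statistic give $d(l)\le1$. For axis-parallel boxes, $d(l)=O_D(\log^{D-1/2}(2l))$ by [22]. For VC dimension $D\ge2$, $d(l)=O_D(l^{1/2-1/(2D)})$ by [23].

For the middle column, bound the minimum in (11) by $1/l$. The sum is then of the order of its first term. For the entry $\omega\sqrt m$, bound the minimum by $\omega$ and sum over the powers of two up to $m$. For the other entries, split the sum at $l=1/\omega$. □

Applied to an optimal policy, the first row gives the main statement of the abstract. Any feasible PCC with $m\ge2$ constraints valued in $[0,1]$ has a feedback policy with $O(\eta^{-2}\log m)$ randomizations that costs no more than the optimum and violates no constraint by more than $\eta$. This includes normalized discounted constraints, uniformly in the discount factor.

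Chance constraints usually involve small probabilities, and for these the error is smaller.

**Proposition 4.1** *Let $\mathcal F$ consist of $m<\infty$ functions with values in $[0,1]$, and let $K\ge1$. Every policy $A$ has an $A^\sharp\preceq A$ with $r(A^\sharp)\le K$, $J(A^\sharp)\le J(A)$ and*
$$\Big|\sqrt{\mu_{A^\sharp}(f)}-\sqrt{\mu_A(f)}\Big|\le C\sqrt{\log(2m)/K}\qquad\text{for all }f\in\mathcal F,$$
*where $C$ is absolute.*

*Proof* For $K<n_0$, use Lemma 3.2 with $l=0$ and take $C$ large. Otherwise run Algorithm 4.1, always taking the truncated $\sigma_j$ as $\rho_j$, with the body
$$Q=\Big\{\xi\in[-1,1]^n:\Big|\sum_j\xi_j\rho_j(f)\Big|\le4\sqrt{\mu(f)\log(4m)/n}\ \text{ for all }f\in\mathcal F\Big\},$$
where $\mu$ is the current law. By Lemma 3.3, $\sum_j\rho_j(f)^2\le8\mu(f)/n$. Hoeffding's inequality and a union bound show that $Q$ contains at least half of the cube, so Lemma 3.5 applies. Each pass changes $\sqrt{\mu(f)}$ by at most $4b^{-1}\sqrt{\log(4m)/n}$. The values of $n$ decrease geometrically and exceed $K$, and Step 3 is not needed. □

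The constants obtained from Lemma 3.5 are very large. Algorithm 4.2 avoids them.

**Proposition 4.2** *Let $\mathcal F$ consist of $1\le m\le\infty$ tail events of one statistic, and let $\bar\omega$ be a visiting bound for $A$. Algorithm 4.2 returns a deterministic $A^\sharp\preceq A$ with $J(A^\sharp)\le J(A)$ and*
$$\|\mu_{A^\sharp}-\mu_A\|_{\mathcal F}\le\delta:=2\bar\omega\big(3+\log_2\min\{m,1/\bar\omega\}\big).\tag{12}$$

*Proof* Consider a pass that starts with $r$ randomizations and produces $A'$. By (4), $\sigma=\mu_A-q_0|_O$ and $\tilde\sigma=\mu_{A'}-q_0|_O$ are nonnegative measures of equal mass. This mass is the probability of visiting $B$, which is positive and at most $\min\{1,r\bar\omega\}$.

Put $f_0=0$ and $f_{l+1}=1$. Step functions are totally ordered pointwise, so the indicator $f$ of a tail event lies between $f_i$ and $f_{i+1}$ for some $i$. The two measures agree on these functions. Hence
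$$|\tilde\sigma(f)-\sigma(f)|\le\frac{\sigma(O)}{l+1}\le2\min\{\bar\omega,1/r\}.$$
Each pass at least halves $r$, which starts at most $m$. The passes with $r>1/\bar\omega$ contribute at most $4\bar\omega$ in total. There are at most $1+\log_2\min\{m,1/\bar\omega\}$ other passes, each contributing at most $2\bar\omega$. □

We can now answer the question in [1] about multiple constraints.

**Theorem 4.2** *Suppose that PCOS$_m$ is feasible, with value $E^*$. Let $\bar\omega=\max_{x\in V_1,\,t\le T}\Pr(\Xi_t=x)$ for the walk stopped only at the target, and define $\delta$ by (12).*

1. *Some optimal policy is piecewise-monotonic and randomizes at no more than $m$ points.*
2. *Some deterministic piecewise-monotonic policy has $E[\Upsilon]\le E^*$ and $\Pr(\Upsilon>\pi_i)\le\epsilon_i+\delta$ for all $i$.*
3. *Suppose that a policy with expected cost $E^\circ$ satisfies every constraint with slack at least $s\ge\delta$. Then some deterministic piecewise-monotonic policy is exactly feasible and has $E[\Upsilon]\le E^*+(\delta/s)(E^\circ-E^*)$.*

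*Proof* An optimal policy exists by Lemma 3.1, and Lemma 3.6 makes it piecewise-monotonic. This property is inherited under $\preceq$, so Lemma 3.2 gives part 1. Stopping can only lower the probability of visiting $(x,t)$. Thus $\bar\omega$ is a visiting bound for every policy, and Proposition 4.2 gives part 2.

For part 3, average the optimal occupancy and that of the given policy, with weights $1-\delta/s$ and $\delta/s$. The result is feasible for the levels $\epsilon_i-\delta$ and has the stated cost. Apply part 2 with these levels. □

Suppose that the degree and $p$ are constant on $V_1$ and the initial distribution is uniform, as in Example 5.2 of [1]. The transition matrix on $V_1$ is then symmetric and substochastic, so $\bar\omega=1/|V_1|$. Hence $\delta=O(\log|V_1|/|V_1|)$, whatever the time step and the number of constraints.

## 5 Examples

The following examples give lower bounds. The letter $c$ denotes positive absolute constants.

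**Example 5.1 (Any family)** Add an outcome $o_*$ at which all $f\in\mathcal F$ vanish, which does not change $d$. Fix $n$ and $\omega$, and let $o_1,\dots,o_l$ attain the maximum in (1). Take $l$ states, each of initial mass $w=\min\{\omega,1/n\}$. At state $j$, one action leads to $o_j$ and the other to $o_*$. Any remaining mass starts at a state that leads only to $o_*$.

The policy that tosses a fair coin at each of the $l$ states has influence at most $\omega$. Every deterministic policy differs from it by at least $\frac12\min\{\omega,1/n\}\,d(n)$. So for every family, each individual term of (11) with $K=0$ is unavoidable.

**Example 5.2 (Arbitrary events)** By [24], there is an absolute $C_1$ such that, for $C_1n\le m\le2^n$, some $h_1,\dots,h_m\in\{\pm1\}^n$ have a symmetric convex hull containing $c\sqrt{\log(m/n)/n}\,[-1,1]^n$. Equivalently,
$$\max_i|\langle h_i,\xi\rangle|\ge c\sqrt{\log(m/n)/n}\;\|\xi\|_1\qquad\text{for all }\xi\in\mathbb R^n.$$

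Take $n$ states, each of initial mass $w\le1/n$, and treat any remaining mass as in Example 5.1. At state $j$ the two actions lead to the outcomes $(j,+1)$ and $(j,-1)$, and $A$ tosses a fair coin. Let $F_i=\{(j,h_i(j)):j\le n\}$. For any policy $A'$, put $\xi_j=A'(+1\mid j)-A'(-1\mid j)$. Then $\mu_{A'}(F_i)-\mu_A(F_i)=\frac w2\langle h_i,\xi\rangle$. If $r(A')\le n/2$, then $\|\xi\|_1\ge n/2$, and the error is at least
$$c\,w\sqrt{n\log(m/n)}.$$
Adding the complements of the $F_i$ turns this error into the violation of an upper bound that $A$ satisfies.

With $n=2K$ and $w=1/n$, we match $\sqrt{\log(2+m/K)/K}$ whenever $2C_1K\le m\le4^K$. In particular, $c\,\eta^{-2}\log m$ randomized states are necessary for small $\eta$ and $m\ge\eta^{-3}$. With $n=\lfloor m/C_1\rfloor$ and $w=\omega$, we match $\omega\sqrt m$ for all large $m\le1/\omega$.

**Example 5.3 (Stopping on a graph)** For tail events, each term of (11) is at most $\omega$. We show that the logarithmic number of terms is nevertheless needed, even in the model of [1].

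By [25], for $N\ge2$ there are permutations $\phi_1,\phi_2,\phi_3$ of $\{1,\dots,N\}$ such that every $\chi\in\{\pm1\}^N$ satisfies
$$\max_{l,u}\Big|\sum_{j:\,\phi_l(j)\le u}\chi_j\Big|\ge c\log N.\tag{13}$$
Put $h_l(j)=(l-1)N+\phi_l(j)$. The graph has one target vertex. For each $j$ it has a vertex $s_j$ with six neighbors $v_{j,l}^\pm$, $l=1,2,3$, each also adjacent to the target. Let $p=1$ on $V_1$, $k=6N+2$, and
$$\psi(v_{j,l}^-)=h_l(j),\qquad\psi(v_{j,l}^+)=6N+2-h_l(j),\qquad\psi(s_j)=k+3N+1.$$
Each $s_j$ has initial mass $\omega\le1/N$. The remaining mass is placed, in pieces of at most $\omega$, on extra vertices that have $\psi=1$ and are adjacent only to the target. Then $\bar\omega=\omega$.

The thresholds are $k+1,\dots,k+6N$, which the extra mass never exceeds. The levels $\epsilon_i$ are the tail probabilities of the policy that stops at each $s_j$ with probability $1/2$ and always stops elsewhere.

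Consider any deterministic policy. Continuing at time one costs at least $2k$, which is more than stopping, so we may assume that it stops by then. Let $\chi_j=1$ if it continues from $s_j$ at time zero, and $\chi_j=-1$ otherwise. Define
$$\Delta(u)=\sum_j\chi_j\,|\{l:h_l(j)\le u\}|,\qquad0\le u\le3N.$$
For $u\ge1$, its tail probability exceeds the prescribed level by $-\omega\Delta(u)/12$ at the threshold $k+u$, and by $+\omega\Delta(u)/12$ at the threshold $k+6N+1-u$. Each sum in (13) is a difference of two values of $\Delta$, and $\Delta(0)=0$. Thus some constraint is violated by at least $c\,\omega\log N$.

Taking $N=\min\{\lfloor m/6\rfloor,\lfloor1/\omega\rfloor\}$ shows that $\delta$ in part 2 of Theorem 4.2 has the correct order for all $m\ge12$ and $\bar\omega\le1/2$.

**Remark 5.1** The constraints must be determined by the outcome. Suppose that the process passes through $m$ states in a fixed order, and that constraint $i$ requires each of two actions at state $i$ to be used with probability $1/2$. Then any error below $1/2$ requires $m$ randomized states. Theorem 4.1 applies to such path-dependent events, and to accumulated random costs with finitely many values, only after the relevant history is included in the state.

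## 6 Conclusions

For constraints on the outcome of a finite absorbing process, the randomization needed at a given accuracy is governed by the discrepancy of the constraints. The size of the state space and the length of the horizon play no role. In particular, the nearly-deterministic structure found in [1] for one constraint survives approximately for exponentially many, and for controlled transitions. In the stopping problem it is compatible with piecewise monotonicity, and the worst-case constraint violation of deterministic policies is determined up to a constant factor.

Several questions remain. Our deterministic bounds assume small influence for all policies supported on the actions of $A$. It would be useful to assume only that $A$ itself visits each state with small probability. With deterministic transitions this is close to the confluent flow problem [26], and we do not know the answer in general. A version of Theorem 4.1 with a constant as small as that in Proposition 4.2 would also be valuable in practice. Finally, Theorem 4.2 controls randomization uniformly along lattice approximations of a diffusion with spread-out initial data, but it does not show that an optimal rule for the limiting problem is deterministic.
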